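# Absence of termination of the multifractal spectrum of critical power-law random banded matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** High moments of the eigenfunctions are studied for the real and complex Gaussian ensembles of critical power-law random banded matrices, at energies in a fixed bounded interval. It is proved that at every bandwidth $b>0$ the exponent of the averaged inverse participation ratio satisfies $\tilde\tau(q)\ge c(b)\sqrt q$ for all $q\ge2$, with $c(b)$ proportional to $b$ for $b\le1$. The averaged multifractal spectrum therefore does not terminate. For large $N$, the probability that an $N\times N$ matrix has an eigenfunction in this interval with half of its weight on one site is at most $\exp[-c'(b)\ln^2N]$. The $\sqrt q$ law is shown to have the exact order when $q$ lies between constant multiples of $N$ and $N^{4/3}$. No matching bound is obtained at fixed $q$.

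## I. Introduction

Eigenfunctions at an Anderson transition are multifractal. In a system of $N$ sites, their inverse participation ratios (IPR)

$$P_q(\psi)=\sum_x|\psi(x)|^{2q} \tag{1}$$

are expected to have averages that scale as $\langle P_q\rangle\sim N^{-\tilde\tau(q)}$. Equivalently, an eigenfunction has on average $N^{f(\alpha)}$ sites with $|\psi|^2\sim N^{-\alpha}$.

Normalization forces $\alpha\ge0$, which leaves two possibilities at the end of the spectrum [4]. If $f(0)$ is finite, then $\tilde\tau(q)$ is bounded and the spectrum is said to *terminate*. States concentrated almost on a single site then occur with a probability that is only an inverse power of $N$. Otherwise $f(\alpha)\to-\infty$ as $\alpha\to0$. The first possibility is realized in the random energy model, and replica calculations indicate that it also holds for logarithmically correlated potentials [5].

We ask which possibility is realized by the critical power-law random banded matrix (PRBM) ensemble [2]. In the periodic version of Mirlin and Evers [1], $H$ is a real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrix with independent centered Gaussian entries of variance

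$$S_{xy}=\left[1+\frac{1}{b^2}\,\frac{\sin^2(\pi(x-y)/N)}{(\pi/N)^2}\right]^{-1}. \tag{2}$$

The two limits analyzed in Ref. [1] suggest different answers. For $b\gg1$ the $\sigma$-model gives a parabolic spectrum that reaches $\alpha=0$ at $q\approx\pi\beta b$. This is described there as a termination, whose precise form is left open. For $b\ll1$ Levitov's two-level renormalization group [3] gives, for $\beta=1$, $E=0$ and large $q$,

$$\tilde\tau(q)\simeq4b\sqrt{q/\pi},\qquad f(\alpha)\simeq-\frac{4b^2}{\pi\alpha}. \tag{3}$$

Neither calculation controls $q\to\infty$ at fixed $b$. In particular, many levels contribute at each length scale once $q\gg b^{-2}$.

The closest rigorous result known to us is that of Fan, Yang and Yin [6]. It includes delocalization of the bulk eigenvectors at the critical decay, for complex entries and a bandwidth of at least $N^\varepsilon$. The hierarchical analogue of the ensemble was treated away from its critical point by von Soosten and Warzel [7].

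Here the bandwidth is fixed and arbitrary, and we prove that the spectrum never terminates. The growth of $\tilde\tau(q)$ is at least of the order given by Eq. (3).

We study the Simon–Wolff sum $\|(H'-E)^{-1}V\|^2$ [8], defined below, whose divergence was related to resonances by Aizenman and Warzel [9]. Our method is to regularize it by an absorbing potential and to differentiate its negative moments with respect to the absorption length. The derivative is then estimated in the ensemble tilted by the moment itself. The level counting uses ideas of Wegner [10] and Minami [11].

Section II states the results and proves the bound on $\tilde\tau(q)$. Section III proves the opposite bound for $q\gtrsim N$. Section IV collects the conclusions and the questions left open.

## II. High moments of the critical eigenfunctions

### A. Setting and statement of the results

Let $|x-y|$ be the distance on the ring $\mathbb Z/N\mathbb Z$. The diagonal entries of $H$ are standard real Gaussians, with density $\rho$. For $\beta=2$ the off-diagonal entries are circularly symmetric. We assume only that

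$$\gamma^{-1}\frac{\lambda^2}{|x-y|^2}\le S_{xy}\le\gamma\frac{\lambda^2}{|x-y|^2}\qquad(x\ne y) \tag{4}$$

for some $0<\lambda\le1$ and $\gamma\ge1$. The ensemble (2) satisfies this with

$$\lambda=\min(b,1),\qquad\gamma=3\max(b,1)^2 .$$

Fix $E_0\ge1$. Throughout, $|E|\le E_0$, and $c,C$ are positive constants that depend only on $\gamma$ and $E_0$. For the ensemble (2) they are thus independent of $b$ when $b\le1$.

Let $(E_a,\psi_a)$ be the eigenpairs of $H$ and $\nu(E)$ the mean density of states. Define

$$\nu(E)\langle P_q\rangle=\frac1N\,\mathbb E\sum_aP_q(\psi_a)\,\delta(E-E_a),\qquad
\tilde\tau(q)=\liminf_{N\to\infty}\frac{-\ln\langle P_q\rangle}{\ln N}.$$

**Theorem 1.** *For all $q\ge2$ and all $N$,*

$$\langle P_q\rangle\le C\left[\frac{C\,(q/\lambda^2)^{2/3}}{N}\right]^{c\lambda\sqrt q}. \tag{5}$$

*In particular, $\tilde\tau(q)\ge c\lambda\sqrt q$.*

The uniformity in $q$ gives control of very rare eigenfunctions.

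**Corollary.** *Let $N\ge C$ and $N^{-1/3}\le\alpha\le c\lambda$. The expected number of pairs $(a,x)$ with $|E_a|\le E_0$ and $|\psi_a(x)|^2\ge N^{-\alpha}$ is at most*

$$C\,N^{1-c\lambda^2/\alpha}. \tag{6}$$

*Consequently, for fixed $\lambda$ and large $N$:*

*(i) with probability at least $1-C/N$, every eigenfunction with $|E_a|\le E_0$ satisfies $\max_x|\psi_a(x)|^2\le N^{-c\lambda^2}$;*

*(ii) the probability that one of these eigenfunctions has $\max_x|\psi_a(x)|^2\ge\frac12$ is at most $\exp(-c\lambda^2\ln^2N)$.*

In terms of the singularity spectrum, Eq. (6) says that $f(\alpha)\le-c\lambda^2/\alpha$ for small $\alpha$. The next result shows that the power of $q$ in the exponent of Eq. (5) cannot be raised.

**Theorem 2.** *If $q\ge CN$, then $\langle P_q\rangle\ge cN^{-C\lambda\sqrt q}$. Hence, for fixed $\lambda$ and large $N$,*

$$c\lambda\sqrt q\,\ln N\le-\ln\langle P_q\rangle\le C\lambda\sqrt q\,\ln N\qquad\text{whenever } CN\le q\le\lambda^2N^{4/3}. \tag{7}$$

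The square root has a simple heuristic origin. A level at distance $L$, detuned by $\omega$, takes a weight of about $(\lambda/L\omega)^2$ from a given state. The $q$th moment feels this loss when it exceeds $1/q$. Each doubling of $L$ brings about $\lambda\sqrt q$ such levels, and each of them costs a constant factor.

To make this rigorous we need two facts about the rare samples that dominate the moment. The levels must still be present (Sec. II C), and they must still take weight from the state (Sec. II D).

### B. Flow with the absorption length

Choose any site as the origin and put $p=q-1\ge1$. A prime denotes deletion of the site $0$. Let $V=(H_{x0})_{x\ne0}$ and

$$\zeta=E+\langle V,(H'-E)^{-1}V\rangle,\qquad M_\infty=\frac{d\zeta}{dE}=1+\|(H'-E)^{-1}V\|^2 .$$

Inner products are antilinear in the first argument. By the Schur complement formula, $E$ is an eigenvalue of $H$ when $H_{00}=\zeta$, and then $|\psi(0)|^2=1/M_\infty$. Integration over $H_{00}$ gives

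$$\mathbb E\sum_a|\psi_a(0)|^{2q}\delta(E-E_a)=\mathbb E\big[\rho(\zeta)M_\infty^{-p}\big]. \tag{8}$$

We use the right side as the definition at each $E$. Averaging it over the choice of origin gives $\nu\langle P_q\rangle$. The same formula with $p=0$ gives $\nu$, so $\nu\le1$.

For $1\le L\le N/2$, introduce a diagonal absorbing potential and a rescaled matrix:

$$\kappa=\lambda\sqrt p,\qquad\Gamma_x=\frac{\kappa}{\max(L,|x|)},\qquad K=\Gamma^{-1/2}(H-E)\Gamma^{-1/2}. \tag{9}$$

Let $e_x$ be the site vectors, and put

$$k=(Ke_0)',\qquad g=(K'-i)^{-1}=T+iR,\qquad R=(1+K'^2)^{-1},\qquad T=K'R .$$

These are extended by zero at the origin. Note that $T^2+R^2=R=g^\dagger g\le1$. Our regularization of $M_\infty$ is

$$M=\min_{\Phi:\ \Phi_0=1}\big\{\|\Phi\|^2+\|(K\Phi)'\|^2\big\}=1+\langle k,Rk\rangle . \tag{10}$$

At $L=N/2$ the potential equals the constant $\eta=2\kappa/N$, so that

$$M=1+\langle V,[(H'-E)^2+\eta^2]^{-1}V\rangle\le M_\infty. \tag{11}$$

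Write the minimizer in Eq. (10) as $\sqrt M\varphi$, and let $\chi=(K\varphi)'$. Then

$$\sqrt M\varphi=e_0-Tk,\qquad\sqrt M\chi=Rk,\qquad(\varphi+K\chi)'=0,\qquad\|\varphi\|^2+\|\chi\|^2=1 .$$

Differentiating with respect to $K$ in a Hermitian direction $v$ gives

$$\begin{aligned}
\partial\ln M&=2\,\mathrm{Re}\langle\chi,v\varphi\rangle, &\qquad \partial R&=-TvR-RvT,\\
\partial\chi&=Rv\varphi-Tv\chi-\chi\,\mathrm{Re}\langle\chi,v\varphi\rangle, &\qquad
\partial\varphi&=-Tv\varphi-Rv\chi-\varphi\,\mathrm{Re}\langle\chi,v\varphi\rangle .
\end{aligned} \tag{12}$$

Let $I=\{x:|x|\le L\}$, and let $\Pi_I$ be the coordinate projection onto $I$. For noninteger $L$ we have $L\partial_LK=\frac12(\Pi_IK+K\Pi_I)$. The relations $\chi=(K\varphi)'$ and $(K\chi)'=-\varphi'$ then yield

$$L\partial_L\ln M=\|\Pi_I\chi\|^2+D,\qquad D=\|\chi\|^2+\|(1-\Pi_I)\varphi\|^2=1-\|\Pi_I\varphi\|^2 .$$

Define the tilted ensemble $Q$ by $dQ/d\mathbb P=M^{-p}/Z_L$, where $Z_L=\mathbb EM^{-p}\le1$. Then

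$$-L\partial_L\ln Z_L\ \ge\ J:=p\,\mathbb E_QD . \tag{13}$$

We shall prove that $J\ge c\kappa$ for $C(p/\lambda^2)^{2/3}\le L\le N/8$.

### C. Counting the levels in the tilted ensemble

Assume $\max(2,\kappa)\le L\le N/8$, and set

$$A=\{x:2L\le|x|\le3L\},\qquad B=I\cup A .$$

Then $|A|\ge L$, and $\kappa/4L\le\Gamma_x\le\kappa/L\le1$ for $|x|\le4L$. We count the levels near $E$ by

$$n_A=\mathrm{tr}\,\Pi_AR,\qquad n_B=\mathrm{tr}\,\Pi_BR,\qquad m=\mathrm{tr}\,\Pi_AR^2\le n_A .$$

Let $\mathcal F_x$ be generated by all entries of $H$ other than $H_{xx}$, and put

$$w_x=\frac{|\varphi_x|^2+|\chi_x|^2}{\Gamma_x},\qquad\theta_x=p\,\mathbb E_Q[w_x\mid\mathcal F_x],\qquad\vartheta_x=\mathbb E_Q\theta_x .$$

From the definitions,

$$\sum_x\Gamma_xw_x=1,\qquad\sum_x\Gamma_x\vartheta_x=p,\qquad\sum_{x\notin I}\Gamma_x\vartheta_x\le J. \tag{14}$$

The first lemma says that, when $J$ is small, the tilt hardly changes the diagonal entries in $A$.

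**Lemma 1.** *Under $Q$, the conditional density $\rho_x$ of $H_{xx}$ given $\mathcal F_x$ satisfies $\|\rho_x-\rho\|_\infty\le\theta_x$. In particular, $\rho_x\le1+\theta_x$.*

*Proof.* Write $\rho_x=\rho u$, so that $\int\rho u=1$. Equation (12) gives $|du/dH_{xx}|\le p\,w_xu$.

For $s<t$ we have $\rho(s)\int_t^\infty\rho\le\rho(t)$. This follows from $\rho(s)\le\rho(t)$ if $t<0$, and from the Gaussian tail bound if $t\ge0$. The reflected inequality holds for $s>t$. Hence

$$\rho(s)|u(s)-1|\le\rho(s)\int\rho(r)\,|u(s)-u(r)|\,dr\le\int\rho(t)\left|\frac{du}{dt}\right|dt\le\theta_x.\qquad\square$$

For $x\ne0$, the Schur complement formula reads

$$R_{xx}=\Gamma_x\,\mathrm{Im}\frac1{H_{xx}-\zeta_x},\qquad\zeta_x=E+i\Gamma_x+\langle h,Gh\rangle. \tag{15}$$

Here $h=(H_{yx})_{y\ne0,x}$, and $G$ is the inverse of $H-E-i\Gamma$ with the sites $0$ and $x$ deleted.

We also use rank-one spectral averaging [8]. For a nonnegative function $F$ it states that $\int F(K')_{xx}\,dH_{xx}=\Gamma_x\int F(t)\,dt$. Thus

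$$\int R_{xx}\,dH_{xx}=\pi\Gamma_x,\qquad\int(R^2)_{xx}\,dH_{xx}=\frac\pi2\Gamma_x. \tag{16}$$

**Lemma 2.** *We have $\mathbb E_Qn_A\le C(\kappa+J)$ and $\mathbb E_Q[n_An_B]\le Cp\,\mathbb E_Qn_A$.*

*Proof.* By Lemma 1 and Eq. (16), $\mathbb E_Q[R_{xx}\mid\mathcal F_x]\le\pi\Gamma_x(1+\theta_x)$. Summing over $A$ and using Eq. (14) gives the first bound.

For $x\in B\setminus\{0\}$ define

$$n_A^x=\sum_{y\in A}\left(R_{yy}-\frac{|R_{xy}|^2}{R_{xx}}\right)=\sum_{y\in A}\mathrm{dist}^2(ge_y,\mathbb C\,ge_x)\le n_A .$$

Changing $H_{xx}$ multiplies $ge_x$ by a nonzero scalar and shifts each $ge_y$ by a multiple of $ge_x$. So $n_A^x$ is $\mathcal F_x$-measurable.

Since $\sum_x|R_{xy}|^2\le R_{yy}$, we have $n_An_B\le n_A+\sum_{x\in B\setminus\{0\}}R_{xx}n_A^x$. Therefore

$$\mathbb E_Q[n_An_B]\le\mathbb E_Q\Big[n_A+\pi n_A\sum_{x\in B}\Gamma_x(1+pw_x)\Big]\le(1+C\kappa+\pi p)\,\mathbb E_Qn_A .$$

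The second bound follows because $\kappa\le p$ and $p\ge1$. $\square$

A lower bound on the number of levels requires control of the self-energy $\zeta_x$. Put

$$\Theta_x=\sum_y\frac{\vartheta_y}{\max(1,|x-y|)^{7/4}} .$$

**Lemma 3.** *There are constants $\delta_0,K_0>0$, depending only on $\gamma$ and $E_0$, such that $Q(|\zeta_x|\le K_0)\ge\frac12$ for every $x\in A$ with $\Theta_x\le\delta_0$.*

*Proof.* We may assume $\Theta_x\le1$. Write $s_y=S_{xy}$ and, with sums over sites other than $0$ and $x$,

$$Y=\sum_ys_y|G_{yy}|,\qquad U=\sum_{y,z}s_ys_z|G_{yz}|^2 .$$

*Step 1: a summation bound.* Suppose that $X_y\ge0$ and $Q(X_y>t)\le a(1+\vartheta_y)/t$ for all $t>0$. Then $\mathbb E_QX_y^{7/8}\le8a^{7/8}(1+\vartheta_y)$. Subadditivity of $t^{7/8}$ and Eq. (4) give

$$\mathbb E_Q\Big(\sum_ys_yX_y\Big)^{7/8}\le Ca^{7/8}. \tag{17}$$

The event $|G_{yy}|>t$ confines $H_{yy}$ to an $\mathcal F_y$-measurable interval of length $2/t$. By Lemma 1, Eq. (17) therefore applies to $X_y=|G_{yy}|$ with $a=2$. Choose $K_1$ so that $Q(Y\le K_1)\ge0.95$.

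*Step 2: the off-diagonal entries.* Let $X_y=\sum_zs_z|G_{yz}G_{zy}|$. With all other entries fixed, let $\mathcal S_y$ be the set of values of $H_{yy}$ for which $Y\le K_1$. Its Lebesgue measure $\ell_y$ is $\mathcal F_y$-measurable.

Adding $r$ to $H_{yy}$ changes $G_{zz}$ by $-G_{zy}G_{yz}/(r^{-1}+G_{yy})$. If both $H_{yy}$ and $H_{yy}+r$ lie in $\mathcal S_y$, it follows that $X_y\le2K_1|r^{-1}+G_{yy}|$. We can choose $|r|\ge\ell_y/3$, or arbitrarily large if $\ell_y=\infty$. Hence

$$X_y\le2K_1\big(|G_{yy}|+3/\ell_y\big)\qquad\text{on }\{Y\le K_1\}.$$

Lemma 1 also gives $Q(H_{yy}\in\mathcal S_y,\ \ell_y<1/t)\le(1+\vartheta_y)/t$. Thus Eq. (17) applies to $X_y\mathbf 1\{Y\le K_1\}$ with $a=CK_1$.

Since $(G-G^\dagger)/2i\ge0$, we have $|G_{yz}-\overline{G_{zy}}|^2\le4|G_{yy}G_{zz}|$. Expanding the square and summing gives $U\le\sum_ys_yX_y+2Y^2$. So there is a constant $K_2$ with

$$Q(Y\le K_1,\ U\le K_2)\ge0.9 .$$

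*Step 3: resampling the row.* Obtain $\tilde Q$ from $Q$ by replacing row and column $x$ with an independent sample from their original Gaussian law. The law of $G$ is unchanged.

Under $\tilde Q$, the second moment of $\langle h,Gh\rangle$ given $G$ is at most $Y^2+2U$. Therefore $\tilde Q(|\zeta_x|\le K_0)\ge0.8$ for a suitable constant $K_0$.

To compare $\tilde Q$ with $Q$, we use Pisier's inequality [12] for the standard Gaussian measure in any dimension:

$$\mathbb E|u-\mathbb Eu|\le\sqrt{\pi/2}\;\mathbb E\|\nabla u\| .$$

Apply it to the conditional density of row $x$, which is proportional to $M^{-p}$. In standardized coordinates for this row, Eq. (12) gives

$$\|\nabla\ln M\|^2\le w_x^2+4w_x\sum_{y\ne x}S_{xy}w_y,\qquad\text{so}\qquad\|\nabla\ln M\|\le C\sum_y\frac{w_y}{\max(1,|x-y|)^{7/4}} .$$

The total variation distance between $Q$ and $\tilde Q$ is thus at most $C\Theta_x$. This is below $0.3$ if $\delta_0$ is small. $\square$

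Steps 1 and 2 and the second-moment bound also apply with $Q=\mathbb P$, $\vartheta=0$, $\Gamma=0$ and $x=0$. They then show that $\mathbb P(|\zeta|\le C)\ge\frac12$. By Eq. (8),

$$c\le\nu(E)\le1. \tag{18}$$

**Lemma 4.** *There are constants $c_0,\delta_1>0$, depending only on $\gamma$ and $E_0$, with the following property. If*

$$0<\delta\le\delta_1,\qquad J\le\delta\kappa,\qquad L\ge\left(\frac{\sqrt p}{\lambda\delta}\right)^{4/3},$$

*then $\mathbb E_Qm\ge c_0\kappa-J$.*

*Proof.* We first bound the average of $\Theta_x$ over $x\in A$.

For the sites with $L<|y|\le4L$, Eq. (14) gives $\sum\vartheta_y\le4LJ/\kappa$. Their contribution to the average is at most $CJ/\kappa$.

Every other site satisfies $|x-y|\ge\max(L,|y|)/4$, so $|x-y|^{-7/4}\le CL^{-3/4}\Gamma_y/\kappa$. By Eq. (14), these sites contribute at most $CL^{-3/4}p/\kappa$.

The average is therefore at most $C\delta$. If $\delta_1$ is small, Lemma 3 applies to at least half of the sites of $A$.

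Next, $(R^2)_{xx}\le R_{xx}$. By Eq. (15), the region $|H_{xx}-\mathrm{Re}\,\zeta_x|>4\,\mathrm{Im}\,\zeta_x$ contributes at most $\Gamma_x/2$ to either integral in Eq. (16). When $|\zeta_x|\le K_0$, it follows that

$$\int_{|H_{xx}|\le5K_0}(R^2)_{xx}\,dH_{xx}\ge\Gamma_x .$$

Lemma 1 now gives

$$\mathbb E_Q[(R^2)_{xx}\mid\mathcal F_x]\ge\Gamma_x\big(\rho(5K_0)\mathbf 1\{|\zeta_x|\le K_0\}-\theta_x\big).$$

Take expectations, sum over $A$ and use Eq. (14). The lemma follows with $c_0=\rho(5K_0)/16$. $\square$

### D. Weight transferred to these levels

The next estimate is of Cramér–Rao type. The random hopping between $I$ and $A$ moves $\chi$ in about $m$ directions. The tilt is not steep enough to keep $\chi$ small in all of them.

**Lemma 5.** *We have $\mathbb E_Qm\le C\sqrt{J\,(J+\mathbb E_Qn_A)}$.*

*Proof.* Let $\mathcal W$ be the space of matrices $\xi=\Pi_A\xi\Pi_I$, with real entries for $\beta=1$ and complex entries for $\beta=2$. We regard it as a real Euclidean space with the Hilbert–Schmidt norm.

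Under $\mathbb P$, the block $W=\Pi_AK\Pi_I$ is a Gaussian vector in $\mathcal W$, independent of the remaining entries. By Eqs. (4) and (9), its covariance satisfies $\mathcal C\ge c/p$.

All derivatives below are taken with respect to $W$. A direction $\xi$ corresponds to $v=\xi+\xi^\dagger$ in Eq. (12), and $\|v\|_{\rm op}\le\|\xi\|$.

*Step 1: choice of directions.* Let $(\varepsilon_j)$ be an orthonormal basis, over the reals, of $\mathbb R^N$ or $\mathbb C^N$ respectively. Put

$$\varphi_I=\Pi_I\varphi,\qquad a_j=\Pi_AR\varepsilon_j,\qquad\xi_j=a_j\varphi_I^\dagger,\qquad F_j=\mathrm{Re}\langle\varepsilon_j,\chi\rangle .$$

Write $\partial_j$ for the derivative along $\xi_j$, and $v_j=\xi_j+\xi_j^\dagger$. Then

$$\sum_jF_j^2\le D,\qquad\sum_j\|\xi_j\|^2\le\sum_j\|a_j\|^2=\beta m,$$

and

$$v_j\varphi=(1-D)a_j+\langle a_j,\varphi\rangle\varphi_I,\qquad v_j\chi=\langle\varphi_I,\chi\rangle a_j+\langle a_j,\chi\rangle\varphi_I .$$

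Let $\sigma_j=|\langle a_j,\varphi\rangle|+|\langle a_j,\chi\rangle|$. We have $\|\Pi_A\varphi\|^2+\|\Pi_A\chi\|^2\le D$ and $\|R\Pi_A\|_{\rm op}^2\le\min(1,n_A)$. Hence

$$|\langle\chi,v_j\varphi\rangle|\le\sigma_j,\qquad\sum_j\sigma_j^2\le4D\min(1,n_A). \tag{19}$$

Substitution in Eq. (12) gives

$$\sum_j\partial_jF_j=\beta(1-D)m-\beta\,\mathrm{Re}\big[\langle\varphi_I,\chi\rangle\,\mathrm{tr}(T\Pi_AR)\big]+\mathcal R .$$

The remainder satisfies

$$|\mathcal R|\le\sum_j\sigma_j\big(|\langle\varepsilon_j,R\varphi_I\rangle|+|\langle\varepsilon_j,T\varphi_I\rangle|+|F_j|\big)\le C\sqrt{Dn_A}.$$

Also $|\mathrm{tr}(T\Pi_AR)|\le n_A$, $|\langle\varphi_I,\chi\rangle|\le\sqrt D$ and $Dm\le\sqrt D\,n_A$. Therefore

$$m\le\beta m\le\sum_j\partial_jF_j+C\sqrt D\,\big(n_A+\sqrt{n_A}\big).$$

Now use the Cauchy–Schwarz inequality, $\mathbb E_QD=J/p$, and Lemma 2 with $n_A\le n_B$. This gives

$$\mathbb E_Qm\le\sum_j\mathbb E_Q\partial_jF_j+C\sqrt{J\,\mathbb E_Qn_A}. \tag{20}$$

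*Step 2: integration by parts.* For a vector field $X$ on $\mathcal W$ with Jacobian $\nabla X$, let $d^*X=\langle\mathcal C^{-1}W,X\rangle-\mathrm{div}X$. The standard Gaussian identities [13] are

$$\mathbb E\,\partial_XF=\mathbb E[F\,d^*X],\qquad\mathbb E(d^*X)^2=\mathbb E\langle X,\mathcal C^{-1}X\rangle+\mathbb E\,\mathrm{tr}\big[(\nabla X)^2\big].$$

They apply here because all functions and fields involved are bounded and have bounded derivatives.

Let $u=(dQ/d\mathbb P)^{1/2}$. By Eqs. (12) and (19),

$$\|\nabla u\|\le pu\sqrt D,\qquad\sum_j(\partial_ju)^2\le4p^2u^2D. \tag{21}$$

The first Gaussian identity, with $X=u\xi_j$ and $F=uF_j$, gives

$$\mathbb E_Q\partial_jF_j=\mathbb E\big[uF_j\,\big(d^*(u\xi_j)-\partial_ju\big)\big]. \tag{22}$$

The second gives

$$\mathbb E\big(d^*(u\xi_j)\big)^2\le\mathbb E\Big[Cp\,u^2\|\xi_j\|^2+u^2\|\nabla\xi_j\|_{\rm HS}^2+2u\|\nabla u\|\,\|\partial_j\xi_j\|+(\partial_ju)^2\Big]. \tag{23}$$

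*Step 3: derivatives of the directions.* In a direction $\xi$,

$$\partial\xi_j=-\Pi_A(TvR+RvT)\varepsilon_j\,\varphi_I^\dagger+a_j(\Pi_I\partial\varphi)^\dagger .$$

Since $v=\Pi_Bv\Pi_B$, the norm of this expression is at most $C\|\xi\|\big(\|\Pi_BR\varepsilon_j\|+\|\Pi_BT\varepsilon_j\|\big)$. Taking $\xi=\xi_j$ and summing gives

$$\sum_j\|\partial_j\xi_j\|\le C\sqrt{n_An_B}. \tag{24}$$

If instead $\xi$ runs over an orthonormal basis of $\mathcal W$, then any matrices $X_1,X_2$ satisfy

$$\sum_\xi\|X_1vX_2\|_{\rm HS}^2\le C\|X_1\Pi_B\|_{\rm HS}^2\|\Pi_BX_2\|_{\rm HS}^2 .$$

Applied to the first term of $\partial\xi_j$, summed over $j$, this gives $Cn_An_B$. Applied to the three terms of $\partial\varphi$ in Eq. (12), it gives $\sum_\xi\|\partial\varphi\|^2\le C(1+n_B)$. Thus

$$\sum_j\|\nabla\xi_j\|_{\rm HS}^2\le Cn_A(1+n_B). \tag{25}$$

Combining Eqs. (21) and (23)–(25) with Lemma 2, we obtain

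$$\sum_j\mathbb E\big(d^*(u\xi_j)-\partial_ju\big)^2\le C\,\mathbb E_Q\big[pn_A+n_An_B+p^2D\big]\le Cp\,(\mathbb E_Qn_A+J).$$

Finally, $\sum_j\mathbb E(uF_j)^2\le J/p$. The Cauchy–Schwarz inequality in Eq. (22), together with Eq. (20), proves the lemma. $\square$

### E. Decay of the moments and rare eigenfunctions

*Proof of Theorem 1.* Let $0<\delta\le\min(\delta_1,\frac12)$ and $L_0=(\sqrt p/\lambda\delta)^{4/3}$. Note that $L_0\ge\max(2,\kappa)$.

Suppose that $L_0\le L\le N/8$ and $J\le\delta\kappa$. Lemmas 2, 4 and 5 give

$$(c_0-\delta)\kappa\le\mathbb E_Qm\le C\sqrt\delta\,\kappa ,$$

where $c_0$ and $C$ do not depend on $\delta$. Fix $\delta$, depending only on $\gamma$ and $E_0$, so small that this is impossible. Then $J>\delta\kappa$ throughout $[L_0,N/8]$.

By Eq. (13), $Z_L$ is nonincreasing on $[1,N/2]$. Integrating Eq. (13) over $[L_0,N/8]$ gives

$$Z_{N/2}\le(8L_0/N)^{\delta\kappa}.$$

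This inequality is trivial when $N<8L_0$. By Eq. (11), the right side of Eq. (8) is at most $Z_{N/2}$. Average over the origin, and use Eq. (18) and $q/2\le p\le q$. This proves Eq. (5). $\square$

*Proof of the Corollary.* Let $c_*\le1$ be the constant in the exponent of Eq. (5), and choose $\sqrt q=c_*\lambda/4\alpha$. If $\alpha\le c_*\lambda/6$, then $q\ge2$.

If also $\alpha\ge N^{-1/3}$, then $(q/\lambda^2)^{2/3}\le N^{4/9}$. For $N\ge C$, the bracket in Eq. (5) is therefore at most $N^{-1/2}$. The expected number of pairs is at most

$$N^{1+\alpha q}\int_{-E_0}^{E_0}\nu\langle P_q\rangle\,dE\le CN^{1+\alpha q-c_*\lambda\sqrt q/2}=CN^{1-c_*^2\lambda^2/16\alpha}.$$

Statement (i) follows with $\alpha=c_*^2\lambda^2/32$, and statement (ii) with $\alpha=\ln2/\ln N$. $\square$

## III. Regime $q\gtrsim N$

For moments of this order, a matching bound is obtained by tilting only the row of the origin.

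*Proof of Theorem 2.* Write $H_E=H'-E$, and now set

$$\Gamma_x=\frac{\sqrt{2\gamma p}\;\lambda}{|x|}\qquad(x\ne0),$$

so that $\Gamma_x^2\ge2pS_{0x}$. In Eq. (8) we use $M_\infty^{-p}\ge\exp(-p\|H_E^{-1}V\|^2)$.

Let $S_0=\mathrm{diag}(S_{0x})$. Given $H'$, the Gaussian average of this exponential over $V$ is

$$\det\!\Big(1+\frac{2p}\beta H_E^{-1}S_0H_E^{-1}\Big)^{-\beta/2}\ge\frac{\det H_E^2}{\det(H_E^2+\Gamma^2)} .$$

The corresponding tilted law of $V$ is Gaussian, with covariance $\big(S_0^{-1}+\frac{2p}{\beta}H_E^{-2}\big)^{-1}$. Under it, the mean of $\|V\|^2$ is at most $C$, and the mean of $\|H_E^{-1}V\|^2$ is at most $N/p\le1$. Hence $|\zeta|\le C$ with tilted probability at least $\frac12$. It follows that

$$\mathbb E[\rho(\zeta)M_\infty^{-p}]\ge c\,\mathbb E\,\frac{\det H_E^2}{\det(H_E^2+\Gamma^2)}. \tag{26}$$

For $0<s\le1$ define

$$G_s=(H_E-is\Gamma)^{-1},\qquad t(s)=\sum_x\Gamma_x\,\mathrm{Im}(G_s)_{xx}\ge0 .$$

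Averaging over the diagonal entries gives $\mathbb Et(s)\le\pi\sum_x\Gamma_x\le C\lambda\sqrt p\,\ln N$. Differentiation in $s$ gives

$$\ln\left|\frac{\det(H_E-i\Gamma)}{\det H_E}\right|=\int_0^1t(s)\,ds. \tag{27}$$

Next use $G_1H_E=1+iG_1\Gamma$ and the inequality $\ln\det X\le\mathrm{tr}(X-1)$ for $X>0$. They give

$$\ln\det\big[G_1(H_E^2+\Gamma^2)G_1^\dagger\big]\le2\|\Gamma G_1^\dagger\|_{\rm HS}^2-2t(1). \tag{28}$$

To bound the right side, consider the commutator $\Omega=[H_E,\Gamma^{-1}]$. The Hermitian matrix $i\Omega$ has independent centered Gaussian entries, of variance at most $1/p$ by Eq. (4). The standard norm bound for such matrices [14] gives $\mathbb E\|\Omega\|_{\rm op}\le C\sqrt{N/p}$. For $q\ge CN$, we therefore have $\|\Omega\|_{\rm op}\le1$ with probability at least $\frac34$.

Let $z=G_1^\dagger e_x$, so that $(H_E+i\Gamma)z=e_x$. Pair this equation with $\Gamma z$ and take the imaginary part. Since $[\Gamma,H_E]=\Gamma\Omega\Gamma$, we obtain

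$$\big(1-\tfrac12\|\Omega\|_{\rm op}\big)\|\Gamma z\|^2\le\Gamma_x\,\mathrm{Im}(G_1)_{xx}.$$

On the event $\|\Omega\|_{\rm op}\le1$, summing over $x$ gives $\|\Gamma G_1^\dagger\|_{\rm HS}^2\le2t(1)$. Equations (27) and (28) then yield

$$\ln\frac{\det(H_E^2+\Gamma^2)}{\det H_E^2}\le2t(1)+2\int_0^1t(s)\,ds .$$

By Markov's inequality, the right side is at most $C\lambda\sqrt p\,\ln N$ with probability at least $\frac34$. Both events hold together with probability at least $\frac12$. Equation (26) and $\nu\le1$ now prove the lower bound on $\langle P_q\rangle$.

If $q\le\lambda^2N^{4/3}$, the bracket in Eq. (5) is at most $CN^{-1/9}$. This gives the other half of Eq. (7). $\square$

## IV. Conclusions

We have studied the most concentrated eigenfunctions of the Gaussian critical PRBM ensemble. For $\beta=1,2$ and energies in a fixed bounded interval, the results are the following.

1. The averaged multifractal spectrum does not terminate at any bandwidth. The exponent $\tilde\tau(q)$ grows at least like $\sqrt q$, and $f(\alpha)\to-\infty$ at least like $-1/\alpha$. The termination of the parabolic spectrum at $b\gg1$ therefore cannot be a true saturation of $\tilde\tau(q)$.

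2. For $b\le1$ the bounds are $\tilde\tau(q)\ge cb\sqrt q$ for all $q\ge2$, and $f(\alpha)\le-cb^2/\alpha$ for $\alpha\le cb$. They have the same dependence on $b$, $q$ and $\alpha$ as the perturbative formulas (3), and they remain valid for $q\gg b^{-2}$.

3. With high probability, all eigenfunctions in the interval simultaneously have polynomially small amplitudes, however weak the hopping. A state with half of its weight on one site is rarer than any inverse power of $N$.

4. The order $\sqrt q\,\ln N$ of $-\ln\langle P_q\rangle$ is exact in the window of Eq. (7).

Two questions remain open. First, we have not proved $\tilde\tau(q)\le C\sqrt q$ with $N\to\infty$ at fixed $q$, although Eqs. (3) and (7) suggest it. Second, our constant for $b\gg1$ is not of the optimal order in $b$, so the theorem does not describe the crossover near $q\approx\pi\beta b$.
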